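# Bounded Likelihood Without a Maximum: Bounds on the Weak Maximum Likelihood Threshold of a Path Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drton, Fox, Käufl and Pouliot found the sample size from which the likelihood function of a Gaussian linear structural equation model is almost surely bounded. They conjectured that the supremum may nevertheless fail to be attained with positive probability. We show that it can fail to be attained for every sample, over a long range of sample sizes. For each $h\ge1$ we construct a cyclic digraph whose zero-mean likelihood function is almost surely bounded for $n\ge 3h+2$, but has no local maximum for any sample of size $n<5h+2$. The least sample size at which an estimate exists with positive probability can therefore exceed the boundedness threshold by a factor approaching $5/3$. These models are overparametrized, but we also give a generically finite-to-one model on six nodes for which the two thresholds are $4$ and $6$. In the other direction, we prove two upper bounds that hold for all mixed graphs. The first is attained by our examples and implies that the two thresholds coincide for every acyclic mixed graph.

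## 1. Introduction

A linear structural equation model describes a random vector $X=(X_1,\dots,X_p)$ as the solution of
$$X=\Lambda^TX+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega),$$
where a path diagram specifies which entries of $\Lambda$ and $\Omega$ may be nonzero. When the diagram is sparse, one may hope to estimate the parameters by maximum likelihood from fewer than $p$ observations. This requires that the likelihood function be bounded, and also that its supremum be attained.

Drton, Fox, Käufl and Pouliot (2019) settled the first requirement. For a diagram with only directed edges, their threshold is the maximum in-degree plus one, whether or not there are feedback loops. We ask how far their theorem extends to the second requirement. The weakest possible extension would assert that an estimate exists with positive probability at the threshold. This turns out to be true for all acyclic diagrams, and false by a constant factor for diagrams with feedback.

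### Background

Let $\mathcal G=(V,D,B)$ be a mixed graph with $p$ nodes, directed edges $D$, bidirected edges $B$, and no self-loops. It is a *digraph* if $B=\emptyset$, and *acyclic* if it has no directed cycle. We write $\mathrm{pa}(j)=\{i: i\to j\in D\}$ and
$$\mathrm{Pa}(A)=A\cup\bigcup_{j\in A}\mathrm{pa}(j).$$
The vertex sets of the connected components of $(V,\emptyset,B)$ are the *bidirected components*. Two nodes are in the same *strong component* if each can be reached from the other by a directed path.

The matrix $\Lambda$ has $\lambda_{ij}=0$ unless $i\to j\in D$, and $I-\Lambda$ is invertible. The matrix $\Omega$ is positive definite, with $\omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j\in B$. We identify the model with its set of inverse covariance matrices,
$$\mathcal K(\mathcal G)=\{(I-\Lambda)\Omega^{-1}(I-\Lambda)^T\}.$$
The closure of this set within the positive definite cone is denoted $\overline{\mathcal K}(\mathcal G)$.

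### Weak maximum likelihood threshold

Let the rows of $\mathbf X\in\mathbb R^{n\times p}$ be independent draws from a regular centered normal distribution, and let $S=\mathbf X^T\mathbf X/n$. Events of probability zero are then exactly the Lebesgue null sets of data matrices. Up to constants, the log-likelihood function is
$$\ell(K\mid S)=\log\det K-\operatorname{trace}(KS).$$
A *maximum likelihood estimate* (MLE) is a maximizer of $\ell(\cdot\mid S)$ over $\mathcal K(\mathcal G)$. Local maxima likewise refer to $\ell$ as a function on $\mathcal K(\mathcal G)$.

The *maximum likelihood threshold* $\mathrm{mlt}_0(\mathcal G)$ is the least $N$ such that $\ell$ is almost surely (a.s.) bounded above on $\mathcal K(\mathcal G)$ for all $n\ge N$.

**Theorem 1** (Drton, Fox, Käufl and Pouliot, 2019). *For every mixed graph, $\mathrm{mlt}_0(\mathcal G)=\max_C|\mathrm{Pa}(C)|$, where $C$ ranges over the bidirected components. For smaller sample sizes the likelihood function is a.s. unbounded.*

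Following Gross and Sullivant (2018), who treat undirected graphs, we define the *weak maximum likelihood threshold*
$$\mathrm{wmlt}_0(\mathcal G)=\min\{n:\text{ an MLE exists with positive probability}\}.$$
Theorem 1 gives $\mathrm{wmlt}_0(\mathcal G)\ge\mathrm{mlt}_0(\mathcal G)$. If the mean vector is unknown, both thresholds increase by one.

For acyclic digraphs, estimation reduces to linear regression and a bounded likelihood function attains its maximum (Lauritzen, 1996). Less is known for other path diagrams; see Drton (2018) for a review. Drton, Fox and Wang (2019) characterize when the single-equation updates of their fitting algorithm are well defined, which concerns partial maximization only. In their Remark 1, Drton, Fox, Käufl and Pouliot note that a model need not be closed, and conjecture that attainment can fail with positive probability for $n\ge \mathrm{mlt}_0(\mathcal G)$. We know of no earlier path diagram for which it was shown to fail with probability one at such a sample size.

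Boundedness and attainment are easily conflated. The survey of Bernstein (2026), for instance, defines the threshold through attainment and quotes the in-degree formula under that definition.

### Main results

Our first result is a lower bound.

**Theorem 2.** *Let $(k,p)$ be one of the pairs*
$$(3,4),\qquad (4,6),\qquad (3h+2,\;5h+2)\quad\text{for } h=1,2,\dots$$
*There is a digraph $\mathcal G$ with $p$ nodes and $\mathrm{mlt}_0(\mathcal G)=k$ that has the following properties.*

*(a) For every sample, every local maximizer $K$ of the likelihood function satisfies $K^{-1}=S$.*

*(b) No sample of size $n<p$ has an MLE, and $\mathrm{wmlt}_0(\mathcal G)=p$.*

*(c) For each $n\ge p$, the probability that an MLE exists is strictly between $0$ and $1$.*

*For $(k,p)=(4,6)$, the parametrization of the model is generically finite-to-one.*

Thus, for $k\le n<p$, the likelihood function is a.s. bounded and never has a maximum. These models need as many observations as the saturated model before an estimate can exist at all. Part (c) shows in addition that no sample size makes existence almost sure.

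The second result limits the effect. For a strong component $F$, let $F^*$ be the union of the bidirected components that meet $F$, and put
$$\kappa(\mathcal G)=\max_F|\mathrm{Pa}(F^*)|.$$

**Theorem 3.** *Let $\mathcal G$ be a mixed graph. If $n\ge\kappa(\mathcal G)$, then with positive probability the MLE of $K$ exists and is unique. Hence*
$$\mathrm{mlt}_0(\mathcal G)\le\mathrm{wmlt}_0(\mathcal G)\le\kappa(\mathcal G).$$
*If $\mathcal G$ is acyclic, or more generally if each directed cycle lies within one bidirected component, then the three numbers are equal.*

Since $\kappa(\mathcal G)\le p$, the digraphs of Theorem 2 attain the upper bound.

### Outline

Section 2 proves Theorem 3. In Section 3 we describe the model of a digraph in which some nodes are parents of all others and the remaining nodes induce an acyclic graph. Section 4 uses this description to construct the infinite family in Theorem 2. Section 5 treats the two small cases and shows that no gap is possible when $\mathrm{mlt}_0(\mathcal G)\le2$. A comparison with undirected models yields a second upper bound in Section 6. Section 7 discusses the constant $5/3$.

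## 2. Upper bound on the weak threshold

We first maximize over the closure of the model, and then find data for which the maximizer lies in the model itself. Write $\mathbf X_A$ for the submatrix of columns indexed by $A$. Call $\mathbf X$ *admissible* if $\mathbf X_{\mathrm{Pa}(C)}$ has full column rank for every bidirected component $C$. Say that $\mathbf X$ is in *general position* if every set of at most $n$ columns is linearly independent.

**Lemma 1.**

*(a) If $\mathbf X$ is admissible, then $\ell(\cdot\mid S)$ attains its maximum on $\overline{\mathcal K}(\mathcal G)$.*

*(b) If all maximizers for an admissible $\mathbf X$ lie in a relatively open set $\mathcal O\subseteq\overline{\mathcal K}(\mathcal G)$, then the same holds for all data matrices near $\mathbf X$.*

*(c) For almost every admissible $\mathbf X$, all maximizers $K$ give the same product $\mathbf XK$.*

*Proof.* Every $K\in\mathcal K(\mathcal G)$ is a sum over the bidirected components,
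$$K=\sum_CK_C,\qquad K_C=(I-\Lambda)_{V,C}\,(\Omega_{C,C})^{-1}\,\big((I-\Lambda)_{V,C}\big)^T. \tag{2.1}$$
Here $K_C$ is positive semidefinite and vanishes outside $\mathrm{Pa}(C)\times\mathrm{Pa}(C)$. On a small neighborhood of an admissible $\mathbf X$, the eigenvalues of all matrices $S_{\mathrm{Pa}(C),\mathrm{Pa}(C)}$ exceed some $\gamma>0$. So $\operatorname{trace}(KS)\ge\gamma\operatorname{trace}(K)$, and this inequality extends to $\overline{\mathcal K}(\mathcal G)$. In terms of the eigenvalues $\mu_i$ of $K$,
$$\ell(K\mid S)\le\sum_{i=1}^p(\log\mu_i-\gamma\mu_i). \tag{2.2}$$
The model contains $I$, and $\ell(I\mid S)$ is bounded on the neighborhood. Throughout the neighborhood, we may therefore restrict the maximization to one compact subset of $\overline{\mathcal K}(\mathcal G)$. This proves (a). It also proves (b), because every limit point of maximizers for data converging to $\mathbf X$ is a maximizer for $\mathbf X$.

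By the same compactness, the maximum value is a locally Lipschitz function of $\mathbf X$. It is differentiable almost everywhere by Rademacher's theorem. Let $K$ be a maximizer at a point of differentiability. As a function of the data, the maximum value dominates $\ell(K\mid S)$ and agrees with it at that point. Its gradient there is thus $-2\mathbf XK/n$, which gives (c). ∎

**Lemma 2.** *Every dense semialgebraic subset $\mathcal A$ of $\mathcal K(\mathcal G)$ contains a semialgebraic set $\mathcal A^\circ$ that is dense and relatively open in $\overline{\mathcal K}(\mathcal G)$.*

*Proof.* The set $\mathrm{cl}(\mathcal A)\setminus\mathcal A$ has smaller dimension than $\mathcal A$, and passing to its Zariski closure preserves dimension (Bochnak, Coste and Roy, 1998, Section 2.8). Hence some polynomial $g$ vanishes on $\mathrm{cl}(\mathcal A)\setminus\mathcal A$ but not on all of $\mathcal A$. The relatively open set
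$$\mathcal A^\circ=\{K\in\overline{\mathcal K}(\mathcal G):g(K)\ne0\}$$
is contained in $\mathcal A$. It is dense because $g(K)$ is a nonzero rational function of $(\Lambda,\Omega)$, and so is nonzero on a dense set of parameters. ∎

The proof of Theorem 3 removes one strong component at a time. The regression used for this is a block version of the one behind the ordered Markov property of acyclic mixed graphs (Richardson, 2003).

Let $F$ be a strong component that no directed edge leaves. Put $U=V\setminus F$ and $P=\mathrm{Pa}(F^*)\setminus F$, and let $\mathcal G_U$ be the subgraph induced by $U$. Then $\kappa(\mathcal G_U)\le\kappa(\mathcal G)$. A positive definite matrix $K$ is determined by
$$\Theta=K_{F,F},\qquad \Gamma=-K_{U,F}\Theta^{-1},\qquad K'=K_{U,U}-\Gamma\Theta\Gamma^T .$$
We need two facts about these coordinates.

First, $K'$ is the inverse covariance matrix of $X_U$. The equations for $X_U$ do not involve $X_F$, so $K\mapsto K'$ maps $\mathcal K(\mathcal G)$ onto $\mathcal K(\mathcal G_U)$. By continuity it maps $\overline{\mathcal K}(\mathcal G)$ into $\overline{\mathcal K}(\mathcal G_U)$.

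Second, if $\mathrm{Pa}(C)$ meets $F$, then $C$ meets $F$, since no directed edge leaves $F$. By (2.1), the columns of $K$ indexed by $F$ are supported on $P\cup F$. This also holds on the closure, so the rows of $\Gamma$ outside $P$ vanish there. Writing $\Gamma_P$ for the remaining rows, we obtain on $\overline{\mathcal K}(\mathcal G)$ that
$$\ell(K\mid S)=\ell(K'\mid S_{U,U})+\log\det\Theta-\tfrac1n\operatorname{trace}\big\{\Theta(\mathbf X_F-\mathbf X_P\Gamma_P)^T(\mathbf X_F-\mathbf X_P\Gamma_P)\big\}. \tag{2.3}$$

**Lemma 3.** *If $n\ge\kappa(\mathcal G)$, then $\ell(\cdot\mid S)$ a.s. has a unique maximizer on $\overline{\mathcal K}(\mathcal G)$.*

*Proof.* Almost surely $\mathbf X$ is in general position, and hence admissible. By Lemma 1, it suffices to show for such $\mathbf X$ that $\mathbf XK_1=\mathbf XK_2$ implies $K_1=K_2$ when $K_1,K_2\in\overline{\mathcal K}(\mathcal G)$.

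The columns of $K_1-K_2$ indexed by $F$ lie in the kernel of $\mathbf X$ and have at most $|P\cup F|\le n$ nonzero entries. They are therefore zero. The remaining block of $K_1-K_2$ equals $K_1'-K_2'$, so $\mathbf X_UK_1'=\mathbf X_UK_2'$. Induction on the number of strong components finishes the proof. ∎

*Proof of Theorem 3.* We prove the following claim by induction on the number of strong components.

> If $n\ge\kappa(\mathcal G)$ and $\mathcal A$ is a dense semialgebraic subset of $\mathcal K(\mathcal G)$, then for a nonempty open set of admissible data matrices all maximizers over $\overline{\mathcal K}(\mathcal G)$ lie in $\mathcal A$.

Take $\mathcal A^\circ$ from Lemma 2. Its image $\mathcal A'$ under $K\mapsto K'$ is a dense semialgebraic subset of $\mathcal K(\mathcal G_U)$. By the induction hypothesis and Lemma 3, we can choose $\mathbf X_U$ in general position such that the maximizer over $\overline{\mathcal K}(\mathcal G_U)$ is unique and lies in $\mathcal A'$. Let $K^\star\in\mathcal A^\circ$ be a preimage of this maximizer, with coordinates $\Gamma^\star$ and $\Theta^\star$. In the base case $U=\emptyset$, take any $K^\star\in\mathcal A^\circ$.

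Since $n\ge|P|+|F|$, there is a matrix $\mathbf Z\in\mathbb R^{n\times F}$ with $\mathbf X_P^T\mathbf Z=0$ and $\mathbf Z^T\mathbf Z=n(\Theta^\star)^{-1}$. Define
$$\mathbf X_F=\mathbf X_P\Gamma_P^\star+\mathbf Z .$$
The resulting matrix $\mathbf X$ is admissible. Indeed, $\mathbf X_{P\cup F}$ has full column rank, and each set $\mathrm{Pa}(C)$ is either contained in $P\cup F$ or is a subset of $U$ of size at most $n$.

For these data, the last two terms of (2.3) equal
$$\log\det\Theta-\operatorname{trace}\{\Theta(\Theta^\star)^{-1}\}-\operatorname{trace}\{\Theta(\Gamma_P-\Gamma_P^\star)^TS_{P,P}(\Gamma_P-\Gamma_P^\star)\}.$$
This expression is uniquely maximized at $(\Gamma_P^\star,\Theta^\star)$. Thus $K^\star$ is the unique maximizer over $\overline{\mathcal K}(\mathcal G)$, and Lemma 1(b) with $\mathcal O=\mathcal A^\circ$ proves the claim.

The claim for $\mathcal A=\mathcal K(\mathcal G)$ and Lemma 3 give existence and uniqueness with positive probability. Finally, if each directed cycle lies within a bidirected component, then so does each strong component. The sets $F^*$ are then exactly the bidirected components, and $\kappa(\mathcal G)=\mathrm{mlt}_0(\mathcal G)$ by Theorem 1. ∎

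## 3. Digraphs with hubs

For a digraph, $\Omega$ is diagonal. Setting $Q=(I-\Lambda)\Omega^{-1/2}$, and noting that the signs of the columns do not affect $QQ^T$, gives
$$\mathcal K(\mathcal G)=\{QQ^T:\ Q\text{ invertible},\ q_{ij}=0\text{ for }i\notin\mathrm{Pa}(\{j\}),\ q_{jj}\ne0\text{ for all }j\}. \tag{3.1}$$
Ghassami et al. (2020) use this representation, and rotations of $Q$, to study model equivalence. For us the essential feature is the open condition $q_{jj}\neq0$.

For an undirected graph $H$, let $\mathbb S(H)$ be the space of symmetric matrices whose off-diagonal entries vanish at the non-edges of $H$. Let $\mathit{PD}(H)$ be its positive definite part. An acyclic digraph is *perfect* if any two parents of a node are adjacent. We use the standard fact (Lauritzen, 1996) that
$$\mathcal K(\mathcal G)=\mathit{PD}(H)\quad\text{if $\mathcal G$ is a perfect acyclic digraph with skeleton $H$.} \tag{3.2}$$

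A *digraph with hubs* is a digraph with a partition $V=A\cup W$ into nonempty sets such that the induced subgraph $\mathcal G_A$ is acyclic and each *hub* $w\in W$ is a parent of every other node. For $P\subseteq A$, let $\mathbb R^P$ be the set of vectors in $\mathbb R^A$ supported on $P$, and let $\mathcal Z(P)=\{zz^T:z\in\mathbb R^P\}$. Define the Minkowski sum
$$\mathcal M(\mathcal G)=\mathcal K(\mathcal G_A)+\sum_{w\in W}\mathcal Z\big(\mathrm{pa}(w)\cap A\big).$$

**Lemma 4.** *If $\mathcal G$ is a digraph with hubs, then $\mathcal K(\mathcal G)$ is the set of all positive definite matrices $K$ with $K_{A,A}\in\mathcal M(\mathcal G)$.*

*Proof.* Let $K=QQ^T$ be as in (3.1). In a topological order of $A$, the block $Q_{A,A}$ is triangular with nonzero diagonal, so $Q_{A,A}Q_{A,A}^T\in\mathcal K(\mathcal G_A)$. The hub columns contribute the remaining summands of $K_{A,A}$.

Conversely, let $K$ be positive definite with $K_{A,A}\in\mathcal M(\mathcal G)$. Then $K_{A,A}=YY^T$ for a matrix $Y\in\mathbb R^{A\times V}$ that has the zeros required of $Q_{A,V}$, and whose block $Y_{A,A}$ is triangular with nonzero diagonal. Let the rows of $N\in\mathbb R^{W\times V}$ be an orthonormal basis of the kernel of $Y$. The block $N_{W,W}$ is invertible, since a kernel vector that vanishes on $W$ is zero. Choose an invertible $T$ with
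$$TT^T=K_{W,W}-K_{W,A}(K_{A,A})^{-1}K_{A,W}.$$
For an orthogonal matrix $O$, define $Q$ by
$$Q_{A,V}=Y,\qquad Q_{W,V}=K_{W,A}(K_{A,A})^{-1}Y+TON.$$
Then $QQ^T=K$. No zeros are required in the hub rows, so it remains to make their diagonal entries nonzero.

Each such entry has the form $q_{ww}=\alpha_w+t_w^TO\nu_w$, where $t_w^T$ is a row of $T$ and $\nu_w$ is a column of $N_{W,W}$. Both vectors are nonzero. If $|W|=1$, then one of $O=\pm1$ works. If $|W|\ge2$, then each $q_{ww}$ is a nonconstant analytic function on the connected manifold $SO(|W|)$. The product of these functions is therefore not identically zero. ∎

The set $\mathcal M(\mathcal G)$ is a factor analysis model, with one sparse factor per hub and with $\mathcal K(\mathcal G_A)$ in the role of the unique variances. The latter part must be positive definite. This excludes the boundary solutions known in factor analysis as Heywood cases (Heywood, 1931). We will arrange that no other kind of constrained maximum is possible.

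The gradient of a function $f$ of a symmetric matrix is the symmetric matrix $R$ with $df(E)=\operatorname{trace}(RE)$. Call a set $\mathcal M$ of symmetric matrices *quasi-open* if it has the following property: whenever $f$ is differentiable near $M\in\mathcal M$ and the restriction of $f$ to $\mathcal M$ has a local maximum at $M$, the gradient of $f$ at $M$ is zero. Open sets are quasi-open.

**Theorem 4.** *Let $\mathcal G$ be a digraph with hubs such that $\mathcal M(\mathcal G)$ is quasi-open and $\mathrm{mlt}_0(\mathcal G)<p$. Then $\mathcal G$ has properties (a)–(c) of Theorem 2.*

*Proof.* Let $K$ be a local maximizer. The gradient of $\ell(\cdot\mid S)$ at $K$ is $R=K^{-1}-S$. By Lemma 4, all small perturbations of the hub rows and columns of $K$ stay in the model, so $R$ vanishes in these rows and columns. With them held fixed, $K_{A,A}$ may be replaced by any nearby element of $\mathcal M(\mathcal G)$. Quasi-openness gives $R_{A,A}=0$, which proves (a).

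If $n<p$, then $S$ is singular, and (a) rules out an MLE. If $n\ge p$, then an MLE exists with positive probability by Theorem 3. This proves (b) and half of (c).

For the other half, let $k=\mathrm{mlt}_0(\mathcal G)$ and let $\mathbf 1$ be the all-ones vector. Each column of $Q$ in (3.1) has at most $k$ nonzero entries. By the Cauchy–Schwarz inequality,
$$\mathbf 1^TK\mathbf 1\le k\operatorname{trace}(K)\qquad\text{for all }K\in\mathcal K(\mathcal G).$$
As $k<p$, all positive definite matrices near $\mathbf 1\mathbf 1^T$ violate this inequality. For $n\ge p$, the matrix $S^{-1}$ lies in this open set with positive probability, and by (a) there is then no MLE. ∎

**Remark 1.** When no MLE exists, the edge coefficients diverge. Let $\mathcal G$ be a digraph, let $\mathbf X$ be admissible, and take parameters $(\Lambda_t,\Omega_t)$ along which $\ell$ tends to its supremum. By (2.2), the matrices $K_t$ stay in a compact set of positive definite matrices. If $\Lambda_t$ is bounded along a subsequence, then so is $\Omega_t=(I-\Lambda_t)^TK_t^{-1}(I-\Lambda_t)$. The corresponding matrices $Q_t$ are then bounded and have diagonal entries bounded away from zero, so any limit point yields an MLE. If there is no MLE, we must have $\|\Lambda_t\|\to\infty$.

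## 4. Lower bound from band matrices

Each hub adds one to the in-degree of every other node. We therefore want a quasi-open set $\mathcal M(\mathcal G)$ built from few factors with small supports. We start from band matrices and fill in the missing entries in two rounds. The first round preserves relative openness.

**Lemma 5.** *Let $H$ be an undirected graph on $A$. For $t=1,\dots,m$, let $N_t$ be a clique of $H$, and let $c_t\notin N_t$ be a node with no neighbor in $N_t$. Form $H_1$ from $H$ by joining each $c_t$ to all nodes of $N_t$. Then*
$$\mathit{PD}(H)+\sum_{t=1}^m\mathcal Z(N_t\cup\{c_t\})$$
*is an open subset of $\mathbb S(H_1)$.*

*Proof.* The convex cone $\mathit{PD}(H)$ is the Minkowski sum of $m$ copies of itself. A sum of open subsets of linear spaces is open in the sum of these spaces. So we may assume $m=1$ and drop the index $t$.

Let $M=M_0+zz^T$ with $M_0\in\mathit{PD}(H)$ and $z=u+\gamma e_c$, where $u\in\mathbb R^N$ and $e_c$ is a standard basis vector. If $\gamma=0$, then $M\in\mathit{PD}(H)$ because $N$ is a clique. In that case we take $M_0=M$ and $u=0$.

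Given $\tilde M\in\mathbb S(H_1)$, let $r\in\mathbb R^N$ have entries $r_i=\tilde M_{ic}$ for $i\in N$. As $\tilde M\to M$, we have $r\to\gamma u$. Put
$$\tilde\gamma=\begin{cases}\gamma&\text{if }\gamma\ne0,\\ \|r\|^{1/2}&\text{if }\gamma=0,\end{cases}\qquad \tilde z=r/\tilde\gamma+\tilde\gamma e_c,$$
with $\tilde z=0$ when $\tilde\gamma=0$. In all cases $\tilde z\to z$. The matrix $\tilde M-\tilde z\tilde z^T$ vanishes at the new edges, so it lies in $\mathbb S(H)$. It converges to $M_0$, and is thus in $\mathit{PD}(H)$ for $\tilde M$ near $M$. ∎

The second round uses cliques that were created in the first. It need not preserve openness, but it still forces gradients to vanish.

**Lemma 6.** *Let $\mathcal U$ be an open subset of $\mathbb S(H_1)$, let $N$ be a clique of $H_1$, and let $c\notin N$. Suppose that $f$ is differentiable near $M$, and that its restriction to $\mathcal U+\mathcal Z(N\cup\{c\})$ has a local maximum at $M$. Then the gradient $R$ of $f$ at $M$ vanishes on the diagonal, on the edges of $H_1$, and on all pairs $\{c,i\}$ with $i\in N$.*

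*Proof.* Write $M=M_0+zz^T$ with $M_0\in\mathcal U$ and $z\in\mathbb R^{N\cup\{c\}}$. Varying $M_0$ shows that $R$ vanishes on the diagonal and on the edges of $H_1$. Varying $z$ shows that
$$(Rz)_i=0\qquad\text{for all }i\in N\cup\{c\}. \tag{4.1}$$
For $i\in N$, equation (4.1) reads $R_{ic}z_c=0$. This settles the case $z_c\ne0$.

Suppose $z_c=0$. For every $\tilde z\in\mathbb R^N$ near $z$, the matrix $M_0+zz^T-\tilde z\tilde z^T$ lies in $\mathbb S(H_1)$ and is near $M_0$, so it lies in $\mathcal U$. Hence $M$ also has a representation with factor $\tilde z$, and (4.1) applies to $\tilde z$. Its instance $i=c$ says that $\sum_{j\in N}R_{cj}\tilde z_j=0$ on an open subset of $\mathbb R^N$. Therefore $R_{cj}=0$ for all $j\in N$. ∎

*Proof of Theorem 2 for $(k,p)=(3h+2,5h+2)$.* Partition $A=\{1,\dots,3h+1\}$ into
$$A_1=\{1,\dots,h\},\qquad A_2=\{h+1,\dots,2h+1\},\qquad A_3=\{2h+2,\dots,3h+1\}.$$
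Within $A$, draw the edge $i\to j$ whenever $0<j-i\le h$. This acyclic digraph is perfect. By (3.2), its model is $\mathit{PD}(H)$, where $H$ joins the nodes at distance at most $h$.

For each $c\in A_1\cup A_2$, add a hub $w_c$ whose set of parents in $A$ is $N_c\cup\{c\}$, where
$$N_c=\begin{cases}A_3&\text{if }c\in A_1,\\ \{i\in A:|i-c|>h\}&\text{if }c\in A_2.\end{cases}$$
For $c\in A_2$, the set $N_c$ consists of $c-h-1$ nodes of $A_1$ and $2h+1-c$ nodes of $A_3$. Thus $|N_c|=h$ for all $c$.

The resulting digraph $\mathcal G$ has $(3h+1)+(2h+1)=5h+2$ nodes. A node of $A$ has at most $h$ parents in $A$ and $2h+1$ parents among the hubs. A hub has $h+1$ parents in $A$ and $2h$ parents among the hubs. The maximum in-degree is $3h+1$, so $\mathrm{mlt}_0(\mathcal G)=3h+2$ by Theorem 1.

By Theorem 4, it remains to show that $\mathcal M(\mathcal G)$ is quasi-open. The set $A_3$ is a clique of $H$, and no edge of $H$ joins $A_1$ to $A_3$. Let $H_1$ be obtained from $H$ by adding all edges between $A_1$ and $A_3$. By Lemma 5,
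$$\mathcal U=\mathit{PD}(H)+\sum_{c\in A_1}\mathcal Z(A_3\cup\{c\})$$
is open in $\mathbb S(H_1)$. Moreover, $A_1\cup A_3$ is a clique of $H_1$, and hence so is $N_c$ for each $c\in A_2$.

Let a differentiable function $f$ have a local maximum on $\mathcal M(\mathcal G)$ at
$$M=M_0+\sum_{c\in A_2}z_cz_c^T,\qquad M_0\in\mathcal U,\quad z_c\in\mathbb R^{N_c\cup\{c\}},$$
and let $R$ be its gradient there. For each $c\in A_2$, hold the other factors fixed and apply Lemma 6. We find that $R$ vanishes on the diagonal, on the edges of $H_1$, and on all pairs $\{c,i\}$ with $c\in A_2$ and $i\in N_c$.

This list covers every entry of $R$. A pair within $A_1\cup A_3$ is an edge of $H_1$. A pair $\{c,i\}$ with $c\in A_2$ is either an edge of $H$ or has $i\in N_c$. Hence $R=0$. ∎

**Remark 2.** The examples may be embedded in connected digraphs of any larger size. Attach a directed path that starts at one of the nodes and runs through new nodes. This leaves $\mathrm{mlt}_0$ unchanged and adds regression terms with separate parameters to $\ell$. There is thus still no MLE for $n<5h+2$.

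## 5. Small graphs

The next two examples, together with Theorem 4, complete the proof of Theorem 2.

**Example 1.** Let $\mathcal G$ have the edges
$$1\to2,\quad 2\to3,\qquad 4\to1,\quad 4\to2,\quad 4\to3,\qquad 1\to4,\quad 3\to4 .$$
Then $p=4$ and $\mathrm{mlt}_0(\mathcal G)=3$. Node $4$ is a hub, and $\mathcal M(\mathcal G)=\mathit{PD}(H)+\mathcal Z(\{1,3\})$, where $H$ is the path $1-2-3$. By Lemma 5, this set is open in the space of all symmetric $3\times3$ matrices. So Theorem 4 applies.

In this example existence can be checked by hand. A matrix $M=(m_{ij})$ lies in $\mathcal M(\mathcal G)$ if and only if it is positive definite and remains so when $m_{13}$ and $m_{31}$ are negated. Necessity follows by negating $z_1$ in $M=M_0+zz^T$, which is the sign change of Drton and Yu (2010). For sufficiency, put
$$\alpha=m_{11}-\frac{m_{12}^2}{m_{22}},\qquad \beta=m_{33}-\frac{m_{23}^2}{m_{22}},\qquad \delta=\frac{m_{12}m_{23}}{m_{22}},\qquad \tau=\frac{|m_{13}|}{\sqrt{\alpha\beta}}.$$
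Positive definiteness of both matrices gives $|\delta|<(1-\tau)\sqrt{\alpha\beta}$. Choose $z\in\mathbb R^{\{1,3\}}$ with $z_1^2=\tau\alpha$, $z_3^2=\tau\beta$ and $z_1z_3=m_{13}$. Then $M-zz^T$ is tridiagonal, and the Schur complement of its middle entry is positive definite.

Thus an MLE exists exactly when $S$ is invertible and the leading $3\times3$ block of $S^{-1}$ passes this sign test.

**Example 2.** On $A=\{1,\dots,5\}$, take the edge $4\to5$ and all six edges from $\{4,5\}$ to $\{1,2,3\}$. Add a hub $6$ with parents $1,2,3$. Then $p=6$ and $\mathrm{mlt}_0(\mathcal G)=4$. By (3.2),
$$\mathcal M(\mathcal G)=\mathit{PD}(H)+\mathcal Z(\{1,2,3\}),$$
where $H$ lacks only the three edges within $\{1,2,3\}$.

To see that this set is quasi-open, let $R$ be the gradient at a local maximum $M$. Varying the first summand shows that only $R_{12},R_{13},R_{23}$ and their symmetric counterparts can be nonzero. Every representation $M=M_0+zz^T$ gives $(Rz)_i=0$ for $i=1,2,3$. There are three cases.

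- *All of $z_1,z_2,z_3$ are nonzero.* Any two of the three numbers $R_{ij}z_iz_j$, $1\le i<j\le3$, sum to zero. So all three vanish.
- *Exactly two are nonzero, say $z_1$ and $z_2$.* Then $R_{12}=0$. Replacing $(z_1,z_2)$ by $(tz_1,z_2/t)$ changes only the diagonal of $zz^T$, so it gives another representation of $M$ for $t$ near $1$. Hence $tR_{13}z_1+R_{23}z_2/t=0$ for all such $t$, and $R_{13}=R_{23}=0$.
- *At most one is nonzero.* Then $M\in\mathit{PD}(H)$. For each $i\le3$ and small $t\neq0$, there is a representation with $z=te_i$. Again $R=0$.

So Theorem 4 applies. By properties (a) and (c), the model has positive Lebesgue measure in the $21$-dimensional space of symmetric $6\times6$ matrices. The graph has $15$ edges and $6$ nodes, so there are also $21$ parameters. The rational parametrization therefore has a generically invertible Jacobian and is generically finite-to-one.

No gap can occur at a smaller threshold than in Example 1.

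**Proposition 1.** *If a mixed graph has $\mathrm{mlt}_0(\mathcal G)\le2$, then $\mathcal K(\mathcal G)=\overline{\mathcal K}(\mathcal G)$, and an MLE exists a.s. for all $n\ge\mathrm{mlt}_0(\mathcal G)$.*

*Proof.* By Theorem 1, a bidirected component $C$ is either a single node with at most one parent, or a pair with no parent outside $C$. For a pair, the nonzero block of $K_C$ in (2.1) is an arbitrary positive definite matrix. The edges within $C$ may thus be replaced by one directed edge without changing the model. We may therefore assume that $\mathcal G$ is a digraph with in-degrees at most one. Each strong component is then a single node, or a directed cycle with no outside parent.

Let $K\in\overline{\mathcal K}(\mathcal G)$. Passing to a convergent subsequence in (3.1) gives $K=QQ^T$, where $Q$ is invertible and has the required zeros. Since $\det Q=\prod_F\det Q_{F,F}$ over the strong components, a diagonal entry $q_{jj}$ can vanish only if $j$ lies on a cycle $F$.

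In that case, list the nodes of $F$ along the cycle, starting at $j$. In this order $Q_{F,F}Q_{F,F}^T$ is tridiagonal and positive definite. By (3.2), it has a factor with nonzero diagonal that uses only the edges of the path starting at $j$. The columns of $Q$ indexed by $F$ vanish outside $F$, so substituting this factor for $Q_{F,F}$ preserves $QQ^T$. Doing so for each such cycle shows that $K\in\mathcal K(\mathcal G)$. Now apply Lemma 1(a). ∎

A graph with $\mathrm{wmlt}_0>\mathrm{mlt}_0$ must therefore have $3\le\mathrm{mlt}_0<\mathrm{wmlt}_0\le p$. Example 1 is minimal in both its threshold and its number of nodes.

## 6. Connections to undirected graphical models

For an undirected Gaussian graphical model, a bounded likelihood function attains its maximum. The weak threshold is then at most the ordinary one, and for chordless cycles of length at least four it is strictly smaller (Buhl, 1993). For path diagrams the inequality runs the other way.

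Undirected models nevertheless provide a bound that complements Theorem 3 when the strong components are large. Let $\bar{\mathcal G}$ be the undirected graph that joins two nodes if they lie in a common set $\mathrm{Pa}(C)$, for a bidirected component $C$. By (2.1), $\overline{\mathcal K}(\mathcal G)\subseteq\mathbb S(\bar{\mathcal G})$.

The next result is modeled on the degeneracy and coloring bounds for undirected graphs (Ben-David, 2014; Gross and Sullivant, 2018). Its proof uses the sequential construction of orthogonal representations of Lovász, Saks and Schrijver (1989).

**Theorem 5.** *Suppose the nodes can be ordered so that each has at most $d$ earlier neighbors in $\bar{\mathcal G}$, where $d\ge1$. Then an MLE exists with positive probability for every $n\ge2d$. In particular, every mixed graph satisfies*
$$\mathrm{wmlt}_0(\mathcal G)\le2\sqrt p\;\mathrm{mlt}_0(\mathcal G).$$

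*Proof.* Let $N_j$ be the set of earlier neighbors of $j$. Choose unit vectors $x_1,\dots,x_p\in\mathbb R^n$ in turn, so that $x_j\perp x_i$ for $i\in N_j$ and any $d$ or fewer of the vectors are linearly independent. This is possible because $x_j$ is chosen from a subspace of dimension at least $n-d\ge d$, and must avoid only finitely many subspaces of dimension at most $d-1$.

The matrix $\mathbf X=\sqrt n\,(x_1,\dots,x_p)$ is admissible, since each $\mathrm{Pa}(C)$ is a clique of $\bar{\mathcal G}$. Consider the map that sends a data matrix to the entries $S_{ij}$ with $j\in V$ and $i\in N_j\cup\{j\}$. At $\mathbf X$ these entries agree with those of $I$. The derivative of the map is block triangular. Its $j$th diagonal block has full row rank because the vectors $x_i$, $i\in N_j\cup\{j\}$, are independent. So the derivative is surjective.

Apply Lemma 2 to $\mathcal A=\mathcal K(\mathcal G)$, and take $K^\star\in\mathcal A^\circ$ sufficiently close to $I$. By the implicit function theorem, there is an admissible data matrix for which $S$ agrees with $(K^\star)^{-1}$ on the diagonal and on the edges of $\bar{\mathcal G}$. Then $\ell(\cdot\mid S)=\ell(\cdot\mid (K^\star)^{-1})$ on $\overline{\mathcal K}(\mathcal G)$, so $K^\star$ is the unique maximizer. Lemma 1(b) gives the first assertion.

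For the second, let $k=\mathrm{mlt}_0(\mathcal G)$. If $\mathcal G$ has no edges, then $\mathrm{wmlt}_0(\mathcal G)=1$. Otherwise, take the least possible $d$. Then $\bar{\mathcal G}$ has a subgraph of minimum degree at least $d$, and so has at least $d(d+1)/2$ edges. It also has at most $pk(k-1)/2$ edges. Hence $d\le k\sqrt p$. ∎

**Example 3.** The numerical experiment of Drton, Fox, Käufl and Pouliot uses a digraph with a long cycle, in which node $i$ has the parents $i-1$ and $i+3$ and one covariate of its own. Here $\mathrm{mlt}_0=4$, while $\kappa=p$. Two nodes on the cycle are adjacent in $\bar{\mathcal G}$ only if they differ cyclically by $1$, $3$ or $4$, and each covariate has three neighbors. Listing the covariates last, we may take $d=6$. Thus $\mathrm{wmlt}_0\le12$, however large $p$ is.

## 7. Discussion

For acyclic mixed graphs, the formula in Theorem 1 also gives the first sample size at which an MLE exists with positive probability. For cyclic digraphs it does not. By Theorem 2, any bound
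$$\mathrm{wmlt}_0(\mathcal G)\le c\cdot\mathrm{mlt}_0(\mathcal G)+c'$$
that holds for all digraphs must have $c\ge5/3$.

Our argument forces the MLE to equal $S^{-1}$. By Theorem 3, this is possible only for a model of full dimension. Counting parameters shows that there is little room left in this approach.

**Proposition 2.** *Let $k=\mathrm{mlt}_0(\mathcal G)$, and suppose that $\mathcal K(\mathcal G)$ has dimension $p(p+1)/2$. Then $\mathrm{wmlt}_0(\mathcal G)\le p\le2k-1$. If, in addition, $\mathcal G$ is a digraph with hubs, then $p\le(1+1/\sqrt2)\,k$.*

*Proof.* In (2.1), each $K_C$ has the form $YY^T$ for a matrix $Y$ with $|C|$ columns whose rows outside $\mathrm{Pa}(C)$ vanish. So the model has dimension at most $pk$, which gives $p\le2k-1$.

For a digraph with hubs, put $a=|A|$, $b=|W|$ and $s=k-b$. We may assume that $x=p-k=a-s$ is positive. Each column of $Q_{A,V}$ has at most $s$ free entries. The column of the $t$th node in a topological order of $A$ has at most $t$ free entries. Since $\mathcal M(\mathcal G)$ has full dimension,
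$$\frac{a(a+1)}2\le(a+b)s-\frac{s(s-1)}2 .$$
This rearranges to $x(x+1)/2\le bs$. As $bs\le k^2/4$, we obtain $x\le k/\sqrt2$. ∎

Among full-dimensional models of digraphs with hubs, the largest asymptotic ratio of the two thresholds thus lies between $5/3\approx1.667$ and $1+1/\sqrt2\approx1.707$. Among all full-dimensional models, it lies between $5/3$ and $2$.

For models of lower dimension, Theorems 3 and 5 give bounds free of $p$ when the strong components, or the degrees in $\bar{\mathcal G}$, are bounded. We have not been able to decide whether $\mathrm{wmlt}_0$ is bounded by a function of $\mathrm{mlt}_0$ alone. We also do not know whether the gap of two in Example 2 can be made arbitrarily large among generically finite-to-one models.
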